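# OPTIMAL CHANGE POINT LOCALIZATION WITH LEARNED QUADRATIC CONTRASTS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contrast for locating a change must be learned from both sides of that change. In a time series, the observations that determine the location then lie between two training blocks and depend on both. For bounded densities with rank-$r$ jumps in their degree-two coefficients, Anonymous (2026) removes this dependence by thinning the sequence. That argument needs absolute regularity and multiplies the error by $\log n$. We prove a complete guarantee under geometric strong mixing alone, without thinning. Let $\tau$ be the mixing time, $\kappa$ the Frobenius jump, and $\Delta$ the segment length. For a fixed density bound and small jumps, the condition $\Delta\kappa^2\gtrsim\tau\{rd+\log(n/(\Delta\delta))\}$ suffices to count the $K$ changes, learn contrasts that retain their signal, and locate them within $O(\tau\kappa^{-2}\log(eK/\delta))$ with probability $1-\delta$. Both the condition and the error are optimal up to constants. The result covers Markov chains with a spectral gap and physically dependent sequences. The main step shows that a thresholded difference of two matrix means is nearly constant on each rectangle of a small partition.

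## 1 INTRODUCTION

Suppose that the associations among many sensors shift during a long recording. An analyst compares an earlier stretch with a later one, extracts a direction of change, and follows that direction through the observations in between. If the recording has memory, the direction may already have adapted to the noise in those observations. In high dimension it has many ways to do so.

Anonymous (2026) analyzes this strategy for low-rank changes in degree-two density coefficients. The main theorem there counts the changes, retains half of each Frobenius jump, and gives an error of order $\kappa^{-2}$ for independent data. Its extension to geometric absolute regularity keeps one observation in every $\tau\log(n/\delta)$. The required segment length and the error both grow by that factor. For the Markov and physical dependence models of that paper, the analysis stops at isolation and preliminary localization.

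The position of the training blocks explains the difficulty. Strong mixing compares an event in the past with an event in the future, whereas a learned contrast is a joint function of the two. We show that low rank limits this interaction. The two training blocks could compute the contrast to high accuracy by exchanging about $rd\log^2 n$ bits. Each possible exchange is the intersection of a past event and a future event, so strong mixing applies to it.

This observation leads to three results:

- One procedure counts the changes, learns their contrasts, and localizes them under geometric strong mixing. Its error has no factor $\log n$, and it covers all three dependence models of Anonymous (2026).
- For small jumps, the learning cost is $\tau\{d(r+\Lambda)+\Lambda^2\log(en/(\Delta\delta))\}$, where $\Lambda$ is logarithmic in the density bound. Dimension and confidence contribute additively.
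- Lower bounds for a refresh chain match this cost and the localization error, including their dependence on $\tau$.

### 1.1 Relation to projection and sample splitting

Learned projections for mean and covariance changes appear in Wang & Samworth (2018) and Wang et al. (2021). We take the feature matrix, the rank score, and the order of the estimation stages from Anonymous (2026). The closest result under strong mixing is Theorem 2 of Luo et al. (2026). For second moments with an operator-norm jump $\kappa_{\rm op}$ and a fixed geometric mixing rate, it gives error $O_{\mathbb P}(\kappa_{\rm op}^{-2})$ under an eigengap-type condition when
$$\Delta\kappa_{\rm op}^2\gg d(d+\log n),\qquad \Delta\kappa_{\rm op}\gg\sqrt d\,(d+\log n)^2 .$$
That work allows sub-Gaussian data, any rank, and higher moments, and it also derives limit laws. In the present model, with bounded rank and density, our requirement is linear in $d$ up to logarithms and involves no eigengap.

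Buffers between training and evaluation data are standard (Semenova et al., 2017; Qian et al., 2024). Under absolute regularity they work for any learner (Yu et al., 2026). Bradley (1983) obtains couplings under strong mixing by discretizing a variable. We combine that idea with the rectangle property of communication protocols (Kushilevitz & Nisan, 1997) and block Krylov approximation (Musco & Musco, 2015).

Our isolation rule follows Baranowski et al. (2019) and Kovács et al. (2023), with scale-dependent thresholds as in Pilliat et al. (2023). The final stage uses the median-of-means principle (see Lugosi & Mendelson, 2019), and its analysis adapts the Cantor blocking of Merlevède et al. (2009).

## 2 LEARNING A CONTRAST FROM BOTH SIDES

### 2.1 Specify the change and the dependence

Let $\mu$ be the uniform law on $[-1,1]^d$, and put $p=d+1$ and $p_2(x)=(3x^2-1)/2$. The symmetric $p\times p$ feature matrix has entries
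$$H_{00}=1,\quad H_{0j}=\sqrt{3/2}\,x_j,\quad H_{jj}=\sqrt5\,p_2(x_j),\quad H_{ij}=3x_ix_j/\sqrt2\quad(1\le i<j\le d).$$
Given $0=\eta_0<\dots<\eta_{K+1}=n$, each $X_i$ with $\eta_k<i\le\eta_{k+1}$ has density $f_k\le L$ relative to $\mu$. Write $M_k=\mathbb E_{f_k}H$ and $D_k=M_k-M_{k-1}$. We assume $\operatorname{rank}D_k\le r\le p$ and $\kappa_k=\|D_k\|_{\rm F}>0$. Set $\Delta=\min_k(\eta_{k+1}-\eta_k)$ and $\kappa=\min\{1,\kappa_1,\dots,\kappa_K\}$. For $\delta\in(0,1)$, define
$$\Lambda=\min\{\log(eL),d\},\quad \ell=\log\frac{end}{\delta},\quad u_h=\log\frac{en}{h\delta},\quad \Phi(t)=d(r+\Lambda)+\Lambda^2t .$$
A *direction* is a symmetric $V$ with $\|V\|_{\rm F}=1$, and its contrast is $g_V(x)=\langle H(x),V\rangle$. The score $F_j(A)$ is the Euclidean norm of the $j$ largest singular values of $A$. All constants $c,C,C_0,C_1,C_2$ are positive and universal, and $c,C$ may change between lines.

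Consider the stretches $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+h}$. Let $\alpha(h)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $j$ and over events $A,B$ determined by the respective stretches. Let $\beta(h)$ be the largest total variation distance between their joint law and the product of their laws. We treat four models, each with a mixing time $\tau\ge1$ and two derived quantities $\gamma,\vartheta$.

| Model | Assumption | $\gamma$ | $\vartheta$ |
|---|---|---|---|
| (I) | Independent observations, $\tau=1$ | $1$ | $0$ |
| (B) | $\beta(h)\le e^{1-h/\tau}$ | $\tau\ell$ | $1$ |
| (M) | Latent Markov chain with absolute gap at least $1/\tau$ | $\tau\ell^3$ | $0$ |
| (A) | $\alpha(h)\le e^{1-h/\tau}$ | $\tau\ell^3$ | $1$ |

In (M), $X_i$ is a segment-specific function of the state $S_i$ of a stationary chain. Its transition operator obeys $\|P-\Pi\|_{L^2\to L^2}\le1-1/\tau$, where $\Pi$ takes the stationary mean. Every model satisfies the bound in (A), because $\alpha\le\beta$ and, in (M), $\alpha(h)\le\|P^h-\Pi\|$.

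A gap does not imply absolute regularity. For example, let the binary digits of $X_i$ evolve as independent symmetric two-state chains with correlation $\chi\in(0,1)$. The gap is $1-\chi$. The digits of $X_1$ and $X_{1+h}$ almost surely agree with frequency $(1+\chi^h)/2$, against $1/2$ under independence, so $\beta(h)=1$.

### 2.2 Isolate each change and estimate its direction

For dyadic $h\le n$, the *cells* at scale $h$ are the intervals $I_{h,a}=((a-1)h,ah]$ contained in $(0,n]$. Write $\bar H_I$ for the average of $H(X_i)$ over $I$, and set
$$\varepsilon_h=C_1\left(\sqrt{\frac{\tau\Phi(u_h)}h}+\frac{\gamma\Phi(u_h)}h\right).\tag{1}$$
A scale is *admissible* if $\varepsilon_h\le1$. A *window* is a union $J=I_{h,a-1}\cup I_{h,a}\cup I_{h,a+1}$ at an admissible scale. It is *active* if
$$F_r(\bar H_{I_{h,a+1}}-\bar H_{I_{h,a-1}})>2000\,\varepsilon_h .$$
Repeatedly select a shortest active window that is disjoint from those already selected. The number selected is $\widehat K$. All ties are broken to the left.

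The training cells of a selected window are $I_-=I_{h,a-3}$ and $I_+=I_{h,a+3}$. One cell separates each of them from $J$. Let $\mathcal S_\lambda$ apply $x\mapsto\operatorname{sign}(x)(|x|-\lambda)_+$ to the eigenvalues of a symmetric matrix. With $\lambda=4\varepsilon_h/\sqrt r$, compute
$$\widehat D=\mathcal S_\lambda(\bar H_{I_+}-\bar H_{I_-}),\quad \widehat\kappa=\|\widehat D\|_{\rm F},\quad \widehat V=\widehat D/\widehat\kappa,\quad \widehat c=\tfrac12\langle\bar H_{I_+}+\bar H_{I_-},\widehat V\rangle .$$

### 2.3 Localize with batch votes

Put $\widehat w=\log(e\widehat K/\delta)$, and let $b$ be the smallest power of two with
$$b\ge C_2\tau\left(\Lambda^2/\widehat\kappa^2+1+\vartheta\log\widehat w\right).\tag{2}$$
Cut $J=(s,s+3h]$ into consecutive *batches* of length $b$. Batch $j$ votes $v_j=1$ if its average of $g_{\widehat V}(X_i)$ exceeds $\widehat c$, and $v_j=-1$ otherwise. Report
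$$\widehat\eta=s+b\operatorname*{arg\,min}_{0\le m\le3h/b}\ \sum_{j\le m}v_j .$$
If $b>h$, or $\widehat D=0$, or a training cell is unavailable, report $s+h$.

Averaging within batches uses every observation in the window. Voting limits the effect of a persistent state that repeats one large value. The inputs are $r,L,\tau,\delta$ and the model. Admissible scales satisfy $h\ge d$, so only $O(n/d)$ eigendecompositions are needed and the matrix computations cost $O(nd^2)$.

## 3 FROM MIXING CONDITIONS TO LOCALIZATION ERROR

Throughout, $C_1$ and $C_2$ are sufficiently large. Write $Z_i=H(X_i)-\mathbb EH(X_i)$, and let $\bar Z_I$ be its average over $I$.

### 3.1 Matrix noise and the learned direction

**Theorem 3.1 (Uniform radius).** *In each model, the event $\mathcal E$ that $F_r(\bar Z_I)\le\varepsilon_{|I|}$ for every cell $I$ has probability at least $1-\delta/20$.*

Appendix B gives the proof. The next statement is deterministic, and it is what separates learning from evaluation. A *rectangle* is a product of two Borel sets of symmetric matrices.

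**Proposition 3.2 (Few rectangles).** *Let $D$ be symmetric with rank at most $r$. Let $\varepsilon>0$, $\lambda=4\varepsilon/\sqrt r$, $\mathcal K=\{E:F_r(E)\le\varepsilon\}$, and $R\ge\max\{p,\|D\|_{\rm F}/\lambda\}$. Then $\mathcal K\times\mathcal K$ has a partition into at most $\exp(Crp\log^2R)$ rectangles, on each of which*
$$(E_-,E_+)\mapsto\mathcal S_\lambda(D+E_+-E_-)$$
*varies by at most $\lambda/R$ in Frobenius norm.*

Rounding the two noise matrices separately would put $p^2$ in the exponent and require a buffer quadratic in the dimension. Appendix C obtains $rp$ by alternating between them.

### 3.2 The complete guarantee

**Theorem 3.3 (Localization under strong mixing).** *Assume (I), (B), (M), or (A). If $K=0$, then $\widehat K=0$ with probability at least $1-\delta$. If $K\ge1$, put $w=\log(eK/\delta)$ and suppose*
$$\Delta\ge C\,\Phi(u_\Delta)\left(\frac{\tau}{\kappa^2}+\frac{\gamma}{\kappa}\right).\tag{3}$$
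*Then, with probability at least $1-\delta$, we have $\widehat K=K$ and, for every $k$ after ordering the estimates,*
$$\|\widehat D_k-D_k\|_{\rm F}\le\kappa_k/100,\qquad \langle D_k,\widehat V_k\rangle\ge0.98\,\kappa_k,$$
$$|\widehat\eta_k-\eta_k|\le\min\left\{\frac{3\Delta}8,\ C\tau w\left(\frac{\Lambda^2}{\kappa_k^2}+\vartheta\log w\right)\right\}.\tag{4}$$

The proof is in Appendix D. Up to universal constants, this theorem contains Theorem 3.3 of Anonymous (2026). It also contains Theorem E.5 there, for a mixing rate $c_\beta=1/\tau\le1$.

To check this, put $\kappa_0=\min_k\kappa_k$. In (I) and (B), those theorems require at least $\Delta\gtrsim\gamma rdLu_\Delta/\kappa_0^2$. This implies (3), because $\Phi(u_\Delta)\le3rd\Lambda^2u_\Delta$, $\Lambda^4\le CL$, and $\kappa\ge c\kappa_0/\Lambda$ by Lemma A.1. Their error under (B) has order $\tau L\kappa_k^{-2}w\log(n/\delta)$. The leading term of (4) replaces $L\log(n/\delta)$ by $\Lambda^2$.

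Physical dependence need not imply strong mixing, but a random perturbation of the data restores it. Given the sample, replace each coordinate $x$ independently by a draw with density
$$y\mapsto 1+\tfrac35xy+\tfrac15p_2(x)p_2(y)\tag{5}$$
relative to the uniform law on $[-1,1]$. Let $\Gamma=\operatorname{diag}(1,1/5,\dots,1/5)$.

**Corollary 3.4 (Physical dependence).** *Let $X_i$ be a function of i.i.d. innovations $\zeta_i,\zeta_{i-1},\dots$. Suppose that resampling $\zeta_{i-j}$ changes $H(X_i)$ by at most $A\rho^j$ in expected operator norm, where $0<\rho<1$. Run the procedure for (B) on the perturbed data with*
$$\tau=1+\frac{\log\{e+2A\sqrt d/(1-\rho)^2\}}{\log(1/\rho)} .$$
*Under (3), with a larger constant, the following hold with probability at least $1-\delta$: $\widehat K=K$, the bound (4), and retention of at least $\kappa_k/2$ by the normalization of $\Gamma^{-1}\widehat D_k\Gamma^{-1}$.*

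The expectation bound here is weaker than the almost sure bound assumed by Anonymous (2026).

### 3.3 Matching lower bounds

A *refresh chain* redraws its state from the stationary law with probability $1/\tau$ at each step and otherwise keeps it. Sequences driven by such a chain satisfy (B), (M), and (A), and they satisfy (I) when $\tau=1$. Let $\mathcal P$ consist of these sequences with densities at most $L$, spacing at least $\Delta$, and any number of jumps, each of rank at most $r$ and size in $[\kappa,2\kappa]$.

**Theorem 3.5 (Necessary signal and error).** *Let $d\ge2$, $2\le r\le p$, $L\ge4$, and $\kappa,\delta\le c$. Let $\Delta$ be an integer with $4\tau\le\Delta\le n/3$.*

*(a) Suppose an estimator has $\widehat K=K$ and all errors below $\Delta/2$, with probability at least $1-\delta$ throughout $\mathcal P$. Then $\Delta\kappa^2\ge c\tau(d+\Lambda^2u_\Delta)$.*

*(b) If on the same event it also returns directions retaining half of each jump, then $\Delta\kappa^2\ge c\tau\Phi(u_\Delta)$.*

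*(c) Let $K\ge1$ be known and $n\ge(2K+1)\Delta$. For every estimator, some member of $\mathcal P$ with $K$ changes gives, with probability greater than $\delta$,*
$$\max_k|\widehat\eta_k-\eta_k|\ge\min\{\Delta/2,\ c\tau\Lambda^2\kappa^{-2}\log(eK/\delta)\}.$$

Appendix E gives the proof. In this parameter range, (3) is sharp for the conclusions of Theorem 3.3 whenever $\kappa\le\tau/\gamma$. This is no further restriction in (I). It means $\kappa\le\ell^{-1}$ in (B) and $\kappa\le\ell^{-3}$ in (M) and (A). For such jumps and bounded $r$ and $L$, part (a) shows that (3) is needed even for rough localization. The error (4) is sharp in (I) and (M), and it is sharp in (A) and (B) when $\kappa^2\log w\le\Lambda^2$.

## 4 DISCUSSION AND CONCLUSION

For small jumps, geometric mixing multiplies both the learning cost and the localization error by the mixing time and by nothing else. Absolute regularity is not needed for this conclusion. Low rank plays two roles: it reduces the matrix noise, and it limits the interaction between the two training cells.

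Some gaps remain for larger jumps under dependence. We have not shown that the term $\gamma/\kappa$ in (3) or the term $\vartheta\log w$ in (4) is necessary. For jumps of constant size in (M), the earlier condition for isolation alone can be weaker than (3) by logarithmic factors. The factor $r+\Lambda$ is proved necessary for retaining signal, and we make no such claim for counting changes. The constants were chosen to keep the proofs short, and we report no experiments.

## A REPRESENTATION AND SCALAR MOMENTS

We use the following known facts.

1. $\|H(x)\|_{\rm F}\le3d$, and $\mu(|g_V|>t)\le Ce^{-ct}$ for every direction $V$. The tail bound follows from the Hanson–Wright inequality (Anonymous, 2026, proofs of Propositions A.1 and B.2).
2. $F_j(A)=\max_{V\in\mathcal V_j}\langle A,V\rangle$, where $\mathcal V_j$ is the set of directions of rank at most $j$. Thus $F_j$ is a norm, and $F_{aj}\le\sqrt a\,F_j$ for integers $a\ge1$. The set $\mathcal V_j$ contains a Frobenius $\epsilon$-net of size at most $(18/\epsilon)^{(2p+1)j}$ (Candès & Plan, 2011, Lemma 3.1).
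3. If $U$ and $U'$ depend on a past and a future at distance $h$, then $|\operatorname{Cov}(U,U')|$ is at most $4\alpha(h)\|U\|_\infty\|U'\|_\infty$ and at most $C\alpha(h)^{1/2}\|U\|_4\|U'\|_4$ (Rio, 2017, Chapter 1).
4. The joint law of $m$ successive stretches at distances at least $h$ is within $(m-1)\beta(h)$ of the product law in total variation. This follows from the definition by induction.

The first lemma uses the transformation of Rosenblatt (1952), with a coordinatewise estimate in the spirit of Marton (1996).

**Lemma A.1 (Moments and transport).** *Let $X$ have density $f\le L$. For $q\ge1$ and every direction $V$, $\|g_V(X)\|_q\le Cq\Lambda$. In particular $\kappa_k\le C\Lambda$. There is also a function $Y$ of $X$ with law $\mu$ such that*
$$\big\|\,\|H(X)-H(Y)\|_{\rm F}\big\|_q\le C\sqrt{qd\Lambda}.$$

*Proof.* The first claim follows from $\mathbb P(|g_V(X)|>t)\le CLe^{-ct}$ and $|g_V|\le3d$. Taking $V=D_k/\kappa_k$ bounds $\kappa_k$.

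Let $\varphi_j$ be the conditional density of coordinate $j$ given the earlier coordinates, relative to the uniform law. Let $G_j$ be its distribution function. Then $Y_j=2G_j(X_j)-1$ defines a vector with law $\mu$. Put $a_j=\int\sqrt{\varphi_j}$, a function of the earlier coordinates. The total variation distance from $\varphi_j$ to the uniform law is at most $(1-a_j^2)^{1/2}$, so
$$|X_j-Y_j|^2\le4(1-a_j^2)\le8\log(1/a_j).$$
The conditional mean of $\varphi_j(X_j)^{-1/2}$ is $a_j$, and $\prod_j\varphi_j(X_j)=f(X)\le L$. Hence
$$\mathbb Ee^{|X-Y|^2/8}\le\mathbb E\prod_ja_j^{-1}\le\sqrt L\ \mathbb E\prod_j\frac{\varphi_j(X_j)^{-1/2}}{a_j}=\sqrt L .$$
Together with $|X-Y|^2\le4d$, this gives $\||X-Y|\|_q\le C\sqrt{q\Lambda}$. Finally $H$ is $C\sqrt d$-Lipschitz on the cube, since $\|xx^\top-yy^\top\|_{\rm F}\le2\sqrt d\,|x-y|$. □

**Lemma A.2 (One block).** *Let $\Theta$ be independent of the sequence. Let $\xi_i$ be a function of $(X_i,\Theta)$ with $\mathbb E[\xi_i\mid\Theta]=0$ and $\|\xi_i\|_q\le q\sigma$ for all $q\ge1$. The sum $\Xi$ of $m$ consecutive terms satisfies*
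$$\|\Xi\|_4^2\le C\tau m\sigma^2,\qquad \log\mathbb Ee^{y\Xi}\le Cy^2\tau m\sigma^2\quad\text{for }|y|\le c/(m\sigma).$$

*Proof.* For $m\le\tau$ the first bound is Minkowski's inequality. Otherwise take $i_1\le\dots\le i_4$ with gaps $l_1,l_2,l_3$. Condition on $\Theta$ and apply Fact 3 at the largest gap, using Cauchy–Schwarz for a gap of zero. If the largest gap is $l_2$, apply Fact 3 again to the two remaining pairs. Averaging over $\Theta$ with Hölder's inequality gives
$$|\mathbb E\xi_{i_1}\xi_{i_2}\xi_{i_3}\xi_{i_4}|\le C\big(e^{-\max_jl_j/(2\tau)}+e^{-(l_1+l_3)/(2\tau)}\big)\prod_j\|\xi_{i_j}\|_{12}.$$
Summation yields $\mathbb E\Xi^4\le C\sigma^4(m\tau^3+m^2\tau^2)\le C\sigma^4m^2\tau^2$.

Since $\|\Xi\|_q\le qm\sigma$, we have $\mathbb Ee^{2|y\Xi|}\le C$ in the stated range. The second bound follows from $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz. □

## B THE MATRIX RADIUS UNDER TEMPORAL DEPENDENCE

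Fix an interval $I$ of length $h$ and put $\psi(x)=\sqrt{\tau hx}+\gamma x$. We prove that
$$\mathbb P\Big\{F_r\Big(\sum_{i\in I}Z_i\Big)>C\psi(\Phi(t))\Big\}\le6e^{-t}\qquad(1\le t\le6\ell).\tag{6}$$
Theorem 3.1 follows by taking $t=6u_h$. Indeed $\Phi(6u_h)\le6\Phi(u_h)$, and the total failure probability is at most $\sum_h(n/h)\,6e^{-6}(h/n)^2\delta\le\delta/20$.

Let $Y_i$ be the transport of $X_i$ from Lemma A.1. Write $Z_i=Z_i^0+W_i$, where $Z_i^0=H(Y_i)-\mathbb EH(Y_i)$. Both parts are centered functions of $X_i$ with entries bounded by $12$. Cut $I$ into blocks of length $\gamma'=\lceil C_0\gamma\rceil$, the last possibly shorter.

It suffices to treat the blocks of one parity with failure probability $3e^{-t}$. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $Z_i^0$ and $W_i$ over these blocks. Let $\mathbb P^*$ make the blocks independent while preserving the law of each.

### B.1 Independent blocks

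We claim that, for $s\ge1$ and $1\le j\le p$,
$$\mathbb P^*\{F_j(\Sigma_0)>C\psi(jd+s)\}\le e^{-s},\qquad \mathbb P^*\{\|\Sigma_1\|_{\rm F}>C\Lambda\psi(d/\Lambda+s)\}\le e^{-s}.\tag{7}$$

For a fixed direction, Lemma A.2 with $\sigma=C$ and a Chernoff bound give $\mathbb P^*\{\langle\Sigma_0,V\rangle>C\psi(x)\}\le e^{-x}$. Let $\mathcal N_j$ be a $1/4$-net of $\mathcal V_j$ of size at most $e^{Cjd}$. By Fact 2,
$$F_j(A)\le\max_{V\in\mathcal N_j}\langle A,V\rangle+\tfrac{\sqrt2}4F_j(A),\qquad\text{so}\qquad F_j(A)\le2\max_{V\in\mathcal N_j}\langle A,V\rangle .$$
A union bound proves the first claim.

For the second we use Gaussian smoothing, as in Catoni & Giulini (2017). Let $\nu_V$ be the Gaussian law on symmetric matrices with mean $V$ and covariance $\Lambda/d$ times the identity. For a direction $V$ and an independent $\Theta\sim\nu_V$, Lemma A.1 gives
$$\|\langle W_i,\Theta\rangle\|_q\le Cq\Lambda+C\sqrt{\Lambda/d}\,\sqrt q\,\sqrt{qd\Lambda}\le Cq\Lambda .$$
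Fix $0<y\le c/(\gamma'\Lambda)$. Let $B_a$ be the block sums of $W_i$, and put $\Psi(\Theta)=\sum_a\log\mathbb E[e^{y\langle B_a,\Theta\rangle}\mid\Theta]$. Jensen's inequality and Lemma A.2 give $\int\Psi\,d\nu_V\le Cy^2\tau h\Lambda^2$.

The integral $\int e^{y\langle\Sigma_1,\Theta\rangle-\Psi(\Theta)}d\nu_0$ has mean one under $\mathbb P^*$. It is therefore at most $e^s$ with probability at least $1-e^{-s}$. On that event, the entropy inequality $\int\phi\,d\nu_V\le\log\int e^\phi d\nu_0+\mathrm{KL}(\nu_V,\nu_0)$ gives, for all directions at once,
$$y\langle\Sigma_1,V\rangle\le Cy^2\tau h\Lambda^2+d/(2\Lambda)+s .$$
Taking $y=\Lambda^{-1}\min\{\sqrt{(d/\Lambda+s)/(\tau h)},\,c/\gamma'\}$ proves (7).

### B.2 Transfer to the dependent sequence

Note that $\psi(rd+t)+\Lambda\psi(d/\Lambda+t)\le2\psi(\Phi(t))$. In (I) the two laws coincide. In (B), Fact 4 bounds their distance by $n\beta(\gamma')\le e^{-6\ell}$ for large $C_0$. Thus (7) proves (6) in these models.

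In (A) and (M) we compare the expectations of three polynomials $Q$ of degree $2k$:

- $\|\Sigma_1\|_{\rm F}^{2k}$, with $k=\lceil t\rceil$;
- $\operatorname{tr}\Sigma_0^{2k}$, with $k=\lceil t+\log p\rceil$, when $t\le d$;
- $\sum_{V\in\mathcal N_r}\langle\Sigma_0,V\rangle^{2k}$, with $k=\lceil rd+t\rceil$, when $t>d$.

In every case $k\le C\ell^2$. For the third, this holds because $rd\le2d^2\le2t^2$. Expanded in the entries of the summands, each polynomial has absolute coefficient sum at most $(Cpn)^{2k}$. A monomial involves at most $2k$ blocks, so repeated use of Fact 3 shows that its two expectations differ by at most $8k\,12^{2k}\alpha(\gamma')$. For large $C_0$,
$$|\mathbb EQ-\mathbb E^*Q|\le e^{Ck\ell}e^{1-C_0\ell^3}\le1 .$$

Now integrate (7), using $j=1$ for the trace. Since $\psi(x)\ge1$ for $x\ge1$, the respective values of $(\mathbb EQ)^{1/(2k)}$ are at most
$$C\Lambda\psi(d/\Lambda+t),\qquad C\psi(d),\qquad C\psi(rd+t).$$
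The factors $p^{1/(2k)}$ and $|\mathcal N_r|^{1/(2k)}$ are bounded by the choices of $k$. By Markov's inequality, $Q^{1/(2k)}$ exceeds $e$ times its bound with probability at most $e^{-t}$. In the second case $F_r(\Sigma_0)\le\sqrt r\,Q^{1/(2k)}$ and $\sqrt r\,\psi(d)\le\psi(rd)$. In the third, $F_r(\Sigma_0)\le2Q^{1/(2k)}$. This proves (6). □

## C DETERMINISTIC PROPERTIES OF THE ESTIMATOR

### C.1 Isolation and retained signal

A window *straddles* $\eta_k$ if it contains $\eta_k$ and $\eta_k+1$. Let $h_k$ be the smallest admissible scale with $2002\,\varepsilon_{h_k}<\kappa_k$. Let $\mathcal J_k$ be the set of windows that straddle $\eta_k$ and have a scale $h\in\{h_k/2,h_k\}$ with $1998\,\varepsilon_h<\kappa_k$. This set is deterministic and has at most six members.

**Lemma C.1 (Isolation).** *On $\mathcal E$, no window is selected when $K=0$. Under (3), $h_k\le\Delta/8$, and on $\mathcal E$ exactly $K$ windows are selected, one from each $\mathcal J_k$.*

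*Proof.* On $\mathcal E$, every score is within $2\varepsilon_h$ of its population value. Hence an active window straddles a change, which settles the case $K=0$.

For the dyadic $h\in(\Delta/16,\Delta/8]$ we have $u_h\le4u_\Delta$, so (3) gives $2002\,\varepsilon_h<\kappa\le1$. Thus $h_k\le\Delta/8$. Consider the window of scale $h_k$ whose middle cell contains $\eta_k$. Its population score is $\kappa_k$, so it is active. Call it the witness of $\eta_k$.

Suppose the windows selected so far have scales at most $\Delta/8$. Each straddles exactly one change. They are disjoint from the witness of every remaining change, since all these windows have length at most $3\Delta/8$. So the next window has scale at most $h_k$ for every remaining $k$, and by disjointness it straddles a remaining change. After $K$ steps, every active window meets a selected one.

The window selected for $\eta_k$ has population score at most $\kappa_k$, so $\kappa_k>1998\,\varepsilon_h$. Since $\varepsilon_{2h}\le\varepsilon_h/\sqrt2$, it follows that $h\le h_k\le2h$. □

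For $J\in\mathcal J_k$, the training cells lie within $5h<\Delta$ of $\eta_k$ and on opposite sides of it. Therefore $\bar H_{I_+}-\bar H_{I_-}=D_k+\bar Z_{I_+}-\bar Z_{I_-}$.

**Lemma C.2 (Thresholding).** *In the setting of Proposition 3.2, let $E_\pm\in\mathcal K$. Then $\widehat D=\mathcal S_\lambda(D+E_+-E_-)$ has rank at most $3r$, and $\|\widehat D-D\|_{\rm F}\le17\varepsilon$.*

*Proof.* Split each $E_\pm$ into a best rank-$r$ approximation, of Frobenius norm at most $\varepsilon$, and a remainder of operator norm at most $\varepsilon/\sqrt r$. Then $D+E_+-E_-=D'+N$, where $\operatorname{rank}D'\le3r$, $\|D'-D\|_{\rm F}\le2\varepsilon$, and $\|N\|_{\rm op}\le\lambda/2$. By Weyl's inequality, at most $3r$ singular values exceed $\lambda$. Hence $\widehat D-D'$ has rank at most $6r$ and operator norm at most $3\lambda/2$. Its Frobenius norm is at most $6\sqrt6\,\varepsilon<15\varepsilon$. □

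### C.2 Proof of Proposition 3.2

By scaling, take $\lambda=1$. Put $\epsilon=R^{-20}$ and $t=\lceil80\log R\rceil$, so that $(3/4)^t\le\epsilon$. Unmarked matrix norms in this proof are operator norms. We construct a list of messages, each a function of the earlier messages and of only one of $E_-,E_+$. The list is used only in the analysis and may depend on $D$.

*The messages.* By Fact 2, the symmetric matrices of rank at most $r$ and Frobenius norm at most $\sqrt r/4$ contain a $1/8$-net of size $\exp(Crp\log R)$. Each side sends the first net point $E_\pm'$ with $\|E_\pm-E_\pm'\|\le3/8$. Such a point exists by the splitting in Lemma C.2. Set
$$D'=D+E_+'-E_-',\qquad N_\pm=E_\pm-E_\pm',\qquad N=N_+-N_- .$$
The matrix to be thresholded is $A=D'+N$, with $\|N\|\le3/4$. If $D'=0$, then $\mathcal S_1(A)=0$ and we stop. Otherwise let $Q_0$ have orthonormal columns spanning the range of $D'$. It has at most $\min(3r,p)$ columns.

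For $0\le j<t$, each side sends $N_\pm Q_j$ with its entries rounded to the grid $(\epsilon/p)\mathbb Z$. Let $Q_{j+1}$ be the difference of the two rounded matrices. Each rounding error has norm at most $\epsilon/2$, so by induction
$$\|Q_{j+1}-NQ_j\|\le\epsilon,\qquad\|Q_j-N^jQ_0\|\le4\epsilon .\tag{8}$$
In particular $\|Q_j\|\le2$, and each of these messages takes at most $(3p/\epsilon)^{3rp}$ values. There are at most $\exp(Crp\log^2R)$ possible lists.

Once a list is fixed, each message imposes a Borel condition on just one of $E_-,E_+$. The inputs producing a given list therefore form a rectangle, and these rectangles partition $\mathcal K\times\mathcal K$.

*Variation on a rectangle.* Let $A=D'+N$ and $\tilde A=D'+\tilde N$ produce the same list, and put $G=A-\tilde A=N-\tilde N$. Then $\|G\|\le3/2$. For $j<t$, (8) gives $\|GQ_j\|\le2\epsilon$ and hence $\|GN^jQ_0\|\le8\epsilon$. For $j\ge t$, use $\|GN^jQ_0\|\le\frac32(3/4)^j$. Together,
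$$\sum_{j\ge0}\|GN^jQ_0\|\le8t\epsilon+6\epsilon\le14t\epsilon .$$
Let $v$ be a unit eigenvector of $A$ whose eigenvalue satisfies $|\theta|>1$. From $(\theta I-N)v=D'v$ we obtain
$$v=\sum_{j\ge0}\theta^{-j-1}N^jD'v,\qquad|D'v|\le2|\theta| .$$
Since $D'v$ lies in the range of $Q_0$, it follows that $|Gv|\le28t\epsilon$.

Only such eigenvectors contribute to $\mathcal S_1(A)$. There are at most $p\le R$ of them, and $\|A\|\le\|D\|_{\rm F}+\sqrt r/2\le2R$. Thus $|\langle G,\mathcal S_1(A)\rangle|\le56tR^2\epsilon$. The same bound holds for $\tilde A$ by symmetry.

The map $\mathcal S_1$ is the proximal map of the nuclear norm (Cai et al., 2010, Theorem 2.1), so it is firmly nonexpansive. Therefore
$$\|\mathcal S_1(A)-\mathcal S_1(\tilde A)\|_{\rm F}^2\le\langle G,\mathcal S_1(A)-\mathcal S_1(\tilde A)\rangle\le112\,tR^{-18}\le R^{-2},$$
where the last step uses $R\ge2$. □

## D SCALAR REFINEMENT WITHOUT THINNING

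### D.1 Votes for a fixed direction

Fix $k$, a window $J\in\mathcal J_k$ of scale $h$, a direction $V$, and a dyadic $b\le h$ with
$$b\ge\tfrac12C_2\tau(\Lambda^2/\kappa_k^2+1+\vartheta\log w).\tag{9}$$
Call a batch $I$ *bad* if $|\langle\bar Z_I,V\rangle|>\kappa_k/3$. Put $j=\lceil\log_2w\rceil$ and $m_*=32\cdot2^j\le64w$. On each side of the batch containing $\eta_k$, number the remaining batches outward. Let $\mathcal B(V)$ be the event that, on some side and for some $m\ge m_*$, at least half of the first $m$ batches are bad. This event depends only on the observations in $J$.

**Lemma D.1 (Votes).** $\mathbb P(\mathcal B(V))\le\delta/(100K)$.

*Proof.* Let $\pi(m)$ be the largest probability that $m$ specified batches are all bad, with $\pi(m)=0$ if there are fewer than $m$ batches. Lemmas A.1 and A.2, Chebyshev's inequality, and (9) give $\pi(1)\le\frac12e^{-50}$ for large $C_2$. We first show that
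$$\pi(4\cdot2^j)\le e^{-50\cdot2^j}.\tag{10}$$
This is immediate in (I).

In (M), keep $2\cdot2^j$ pairwise nonadjacent batches. For each, define the operator
$$T\phi(x)=\mathbb E[\mathbf 1_{\rm bad}\,\phi(S_{\rm last})\mid S_{\rm first}=x].$$
On $L^2$ of the stationary law, $\|T\|\le1$ and $\|T\Pi\|=\|T1\|_2\le\sqrt{\pi(1)}$. For $l\ge b$, it follows that $\|TP^l\|\le\sqrt{\pi(1)}+e^{-b/\tau}\le e^{-25}$. By the Markov property, the probability that $m$ such batches are all bad is $\langle1,T_1P^{l_1}T_2\cdots P^{l_{m-1}}T_m1\rangle\le e^{-25m}$. This gives (10).

In (A) and (B), put $\omega=b/\tau$. Ignoring the middle $l$ of $2m+l$ batches gives
$$\pi(2m+l)\le\pi(m)^2+e^{1-l\omega}.$$
Define $m_0=1$ and $m_{i+1}=2m_i+\lceil104\cdot2^i/\omega\rceil$. Induction gives $\pi(m_i)\le\frac12e^{-50\cdot2^i}$. Moreover $m_j/2^j\le2+52j/\omega\le4$, by (9) with $\vartheta=1$. Since $\pi$ is nonincreasing, (10) follows.

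Now divide the batches on one side into consecutive groups of $m_*$, extending the list by good batches when needed. Call a group bad if at least $m_*/8$ of its batches are bad. By (10), this has probability at most $2^{m_*}e^{-50\cdot2^j}\le\pi_*$, where $\pi_*=e^{-27w}$.

The indicators of two groups at lag $l\ge1$ have covariance at most $\min(\pi_*,e^{2-l})\le\sqrt{\pi_*}\,e^{1-l/2}$. Hence the number $G_N$ of bad groups among the first $N$ has variance at most $10N\sqrt{\pi_*}$. Its mean is at most $N/40$, so
$$\mathbb P(G_N>N/8)\le1000\sqrt{\pi_*}/N .$$
Suppose half of the first $m\ge m_*$ batches are bad, and choose a dyadic $N$ with $Nm_*/2<m\le Nm_*$. The first $N$ groups contain more than $Nm_*/4$ bad batches and at most $G_Nm_*+Nm_*/8$ of them. Thus $G_N>N/8$. Summing over $N$ and both sides gives $4000e^{-13.5w}\le\delta/(100K)$. □

### D.2 Proof of Theorem 3.3

*Count and directions.* On $\mathcal E$, Lemma C.1 gives $\widehat K=K$ and errors at most $3\Delta/8$. Since $\varepsilon_h<\kappa_k/1998$, Lemma C.2 gives $\|\widehat D_k-D_k\|_{\rm F}\le\kappa_k/100$. Hence
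$$\widehat\kappa_k/\kappa_k\in[0.99,1.01],\qquad\langle D_k,\widehat V_k\rangle\ge\widehat\kappa_k-\kappa_k/100\ge0.98\kappa_k .$$
The batch length in (2) therefore takes one of at most two deterministic values, both satisfying (9). If $b>h$, the error is at most $3b$ and (4) holds. At most twelve deterministic pairs $(J,b)$ remain for each $k$.

*Separation from the training cells.* Fix one such pair. By (1), $\lambda\ge n^{-1/2}$. Also $\|D_k\|_{\rm F}\le6d$, so Proposition 3.2 applies with $\varepsilon=\varepsilon_h$ and $R=6dn$. It gives at most $e^{Crd\ell^2}$ rectangles $\mathcal R=\mathcal R_-\times\mathcal R_+$.

In each rectangle fix one point, and let $V_{\mathcal R}$ be the direction computed from it. This direction is well defined by Lemma C.2. Whenever $(\bar Z_{I_-},\bar Z_{I_+})\in\mathcal R$, the direction learned for $J$ satisfies
$$\|\widehat V-V_{\mathcal R}\|_{\rm F}\le\frac{2\lambda}{0.99\kappa_kR}\le\frac1{60dn}\le\frac{\kappa_k}{60d},\tag{11}$$
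because $\lambda\le4\kappa_k/1998$ and $\kappa_k\ge\varepsilon_h\ge1/n$. Define the failure event
$$\mathcal F=\bigcup_{\mathcal R}\ \{\bar Z_{I_-}\in\mathcal R_-\}\cap\mathcal B(V_{\mathcal R})\cap\{\bar Z_{I_+}\in\mathcal R_+\}.$$
The three events in each term depend on $I_-$, $J$, and $I_+$, which are separated by at least $h$. Two applications of the definition of $\alpha$ bound the probability of the term by the product of the three probabilities plus $2\alpha(h)$. The rectangles are disjoint, so
$$\sum_{\mathcal R}\mathbb P(\bar Z_{I_-}\in\mathcal R_-)\,\mathbb P(\bar Z_{I_+}\in\mathcal R_+)\le1 .$$
Lemma D.1 now gives
$$\mathbb P(\mathcal F)\le\frac{\delta}{100K}+2\alpha(h)e^{Crd\ell^2}.$$
Admissibility implies $h\ge C_1\gamma rd$. In (A) and (M), we thus have $\alpha(h)\le e^{1-C_1rd\ell^3}$, and the last term is at most $\delta/(100n)$ for large $C_1$. In (I) it vanishes. In (B), Fact 4 applied to the whole event $\mathcal F$ replaces it by $2\beta(h)\le2e^{1-C_1\ell}\le\delta/(100n)$.

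The probability that $\mathcal E$ fails or some $\mathcal F$ occurs is therefore at most $\delta/20+12K\cdot\delta/(50K)<\delta$. This is a union bound over deterministic choices, and we never condition on the selected window.

*Location.* Assume that $\mathcal E$ holds and no $\mathcal F$ occurs. Since $\widehat V_k$ has rank at most $3r$, Fact 2 gives
$$\big|\widehat c-\tfrac12\langle M_{k-1}+M_k,\widehat V_k\rangle\big|\le\sqrt3\,\varepsilon_h\le\kappa_k/100 .$$
Both segment means are thus at least $0.48\kappa_k$ from $\widehat c$, on the correct sides.

Apart from the batch containing $\eta_k$, the correct vote is $-1$ before the change and $1$ after it. A batch $I$ with a wrong vote has $|\langle\bar Z_I,\widehat V_k\rangle|\ge0.48\kappa_k$. By (11) and $\|\bar Z_I\|_{\rm F}\le6d$, it is bad for $V_{\mathcal R}$, where $\mathcal R$ is the realized rectangle.

Suppose the minimizer lies $m$ batches beyond the nearer endpoint of the batch containing $\eta_k$. Comparing the objective at these two points shows that at least half of those $m$ votes are wrong. Since $\mathcal B(V_{\mathcal R})$ does not occur, $m<m_*$. Thus $|\widehat\eta_k-\eta_k|\le m_*b\le64wb$. Now (2) and $\kappa_k\le C\Lambda$ give (4). □

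### D.3 Proof of Corollary 3.4

The kernel (5) is positive and symmetric, and it integrates to one. The perturbed observations $X_i'$ therefore have densities at most $L$. The kernel maps $y$ to $x/5$ and $p_2(y)$ to $p_2(x)/25$, so $\mathbb E[H(X_i')\mid X_i]=\Gamma H(X_i)\Gamma$. The new jumps $\Gamma D_k\Gamma$ have the same ranks, and their sizes lie in $[\kappa_k/25,\kappa_k]$.

Fix $t$. For $i>t$, construct $\tilde X_i$ by replacing all innovations up to time $t$ with one independent copy of that past. Adding $\zeta_{i-j}$ to $\zeta_i,\dots,\zeta_{i-j+1}$ changes the conditional mean of $H(X_i)$ by at most $A\rho^j$ in expected operator norm. Telescoping and martingale convergence place $H(X_i)$ and $H(\tilde X_i)$ within $A\rho^{i-t}/(1-\rho)$, in the same sense, of their common conditional mean given $\zeta_{t+1},\dots,\zeta_i$. Reading off the zeroth row gives
$$\mathbb E|X_i-\tilde X_i|\le2A\rho^{i-t}/(1-\rho).$$

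In each coordinate, the kernel is $1$-Lipschitz in total variation. Given all innovations, the perturbations of $(X_i)_{i\ge t+h}$ and $(\tilde X_i)_{i\ge t+h}$ are thus within $\sqrt d\sum_{i\ge t+h}|X_i-\tilde X_i|$ in total variation. Unconditionally, the second has the law of the first and is independent of $(X_i')_{i\le t}$. With $B=2A\sqrt d/(1-\rho)^2$, the perturbed sequence therefore satisfies
$$\beta(h)\le\min(1,B\rho^h)\le(B\rho^h)^{1/\log(e+B)}\le e^{1-h/\tau}.$$
Theorem 3.3 applies. It also gives $\|\Gamma^{-1}\widehat D_k\Gamma^{-1}-D_k\|_{\rm F}\le25\kappa_k/100$. The normalized matrix thus retains at least $3\kappa_k/4-\kappa_k/4$. □

## E LOWER BOUNDS UNDER TEMPORAL DEPENDENCE

We reveal the refresh times to the estimator, which can only help it. Given these times, the *runs* between refreshes have independent states. Put $m=\min\{\lfloor\log_4L\rfloor,\lfloor d/2\rfloor\}$, so that $m\asymp\Lambda$. The densities below adapt the two-group construction of Anonymous (2026). We use the inequalities $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and $\mathrm{KL}\le\chi^2$ (see Tsybakov, 2009, Chapter 2).

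### E.1 The confidence term and the location error

Consider two disjoint groups of $m$ coordinates. Condition $\mu$ on each group having a common sign. Let $\nu_+$ and $\nu_-$ be the laws obtained when the two signs agree and disagree. Put $\theta=\kappa/(3m)$ and
$$f_\pm=(\tfrac12\pm\theta)\nu_++(\tfrac12\mp\theta)\nu_- .$$
These densities are at most $4^m\le L$. The difference of their feature means equals $3\theta/\sqrt2$ on the two cross blocks and zero elsewhere. It has rank two and norm $\kappa$.

Let the latent state be $(U,X^+,X^-)$, with independent $U\sim\mathrm{Unif}[0,1]$ and $X^\pm\sim\nu_\pm$. A time with label $\sigma\in\{\pm1\}$ displays $X^+$ if $U\le\frac12+\sigma\theta$ and $X^-$ otherwise.

Let $1\le s\le\Delta$ and $(2N+1)\Delta\le n$. Give each interval $T_k=((2k-1)\Delta,(2k-1)\Delta+s]$, $k\le N$, an unknown label, and fix all other labels. We claim that recovering all $N$ labels with probability at least $1-\delta$, whatever their values, requires
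$$s\ge s_0:=c_0\tau\Lambda^2\kappa^{-2}\log(5eN/\delta),\tag{12}$$
with $c_0>0$ universal.

Draw the labels independently and uniformly. Call $T_k$ isolated if a refresh occurs among the $\lfloor\Delta/2\rfloor$ times just before it and among the $\lfloor\Delta/2\rfloor$ times just after it. This has probability at least $(1-e^{-1})^2>1/3$. Let $N_k$ count the refreshes in $T_k$, so that $\mathbb EN_k=s/\tau$. All these events and counts are independent.

Given the refresh times, the runs meeting an isolated interval meet no other $T_k$. At most two of them extend outside it. For each of these, both labels give the same observations when $|U-\frac12|>\theta$, so the overlap $1-\mathrm{TV}$ is at least $1/2$. The other runs number at most $N_k$, and each contributes at most $C\theta^2$ to the divergence. Overlap is supermultiplicative over products, so the total overlap is at least $\frac18e^{-C\theta^2N_k}$.

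The posterior factorizes over isolated intervals, and each Bayes error is half the overlap. By independence and Jensen's inequality, the probability of recovering all labels is at most
$$\big(1-\tfrac1{48}e^{-C\theta^2s/\tau}\big)^N .$$
If this is at least $1-\delta\ge e^{-2\delta}$, then $C\theta^2s/\tau\ge\log(N/(96\delta))$. For $\delta\le c$, this proves (12).

For part (a), take $s=\Delta$ and $N=\lfloor(n/\Delta-1)/2\rfloor\ge n/(5\Delta)$, and set all other labels to $-1$. The assumed estimator determines the labels, so $\Delta\kappa^2\ge c\tau\Lambda^2u_\Delta$.

For part (c), take $N=K$ and alternate the fixed labels between successive intervals. Each unknown label then places one change at an endpoint of $T_k$, and errors below $s/2$ determine the labels. Since $s_0>2$ for $\kappa\le c$, the choice $s=\min\{\Delta,\lceil s_0/2\rceil\}$ violates (12). This proves (c).

### E.2 The dimension terms

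Place one change at $n-\Delta$, from a known density $f_0$ to an unknown density. Use independent components of the latent state for the two segments. The informative data are then $N'$ independent draws from the unknown density, where $\mathbb EN'\le1+\Delta/\tau\le2\Delta/\tau$.

Write $[x]$ for $x$ clipped to $[-T,T]$. Suppose that $\phi$ is a vector of orthonormal functions in $L^2(f_0)$ and that $\mathbb E_{f_0}(v^\top\phi)^4\le C$ for all unit $v$. Then $\|v^\top\phi-[v^\top\phi]\|_2\le C/T$. For a large universal $T$, Bessel's inequality gives
$$z_v:=\mathbb E_{f_0}\big(\phi\,[v^\top\phi]\big),\qquad|z_v|\le1,\qquad|z_v-v|\le0.1 .\tag{13}$$
Fact 1 supplies the fourth moment bound in each use below.

Each perturbation below is odd under negating either of two disjoint coordinate groups $A$ and $B$, and $f_0$ is invariant under both negations. The perturbed function therefore integrates to one, and only the cross blocks of its feature mean change. For $\kappa\le c$, it lies between $f_0/2$ and $3f_0/2$.

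*Detection.* We use a random-direction mixture, as in Wang et al. (2021). Let $f_0=1$ and $|A|=|B|=\lfloor d/2\rfloor$. Put $\psi_u(x)=[\sqrt3\,u^\top x]$ and
$$f_{u,v}=1+2\kappa\,\psi_u(x_A)\psi_v(x_B).$$
The jump has rank two and norm $2\kappa|z_u||z_v|\in[\kappa,2\kappa]$.

Draw $u,v,u',v'$ independently and uniformly from the unit sphere. The quantity $\varrho=\mathbb E_\mu\psi_u\psi_{u'}$ is odd and $1$-Lipschitz in $u'$. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives $\mathbb Ee^{y\varrho}\le e^{Cy^2/d}$ for all real $y$. With $\varrho'=\mathbb E_\mu\psi_v\psi_{v'}$, the mixture of $N'$ draws satisfies
$$1+\chi^2=\mathbb E(1+4\kappa^2\varrho\varrho')^{N'}\le\mathbb Ee^{CN'^2\kappa^4\varrho^2/d}\le1.1\qquad\text{if }N'\kappa^2\le cd .$$
We have $N'\le20\Delta/\tau$ with probability at least $0.9$. If $\Delta\kappa^2\le c\tau d$, the mixture is therefore within $0.3$ of the no-change law in total variation, and $K$ cannot be recovered with the stated probability. This completes (a).

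*Retention.* Let $|B|=\lceil d/2\rceil$ and $f_v=f_0(1+\theta[v^\top\phi])$. We use two choices of $f_0$ and $\phi\in\mathbb R^N$.

1. Take $f_0=1$, $|A|=\min\{\lfloor r/2\rfloor,\lfloor d/2\rfloor\}$, and $\phi=(3x_ix_j)_{i\in A,j\in B}$. The cross entries of the jump are $\theta z_{v,ij}/\sqrt2$. Put $a=1$, so that $a^2N\asymp rd$.
2. Take $|A|=m$, and let $f_0$ be $\mu$ conditioned on the coordinates in $A$ having a common sign $\sigma$. Then $f_0\le2^{m-1}$. Take $\phi=(\sqrt3\,\sigma x_j)_{j\in B}$. Since $\mathbb E|x_i|=1/2$, the cross entries are $\sqrt{3/8}\,\theta z_{v,j}$. Put $a=\sqrt{3m}/2$, so that $a^2N\asymp\Lambda d$.

In both cases the jump has rank at most $r$ and equals $a\theta\,\mathcal Tz_v$ for a fixed linear isometry $\mathcal T$. With $\theta=2\kappa/a$, its norm lies in $[\kappa,2\kappa]$.

Draw $v$ uniformly from $\{\pm N^{-1/2}\}^N$. Put $\widehat v=\mathcal T^*\widehat V$, with $\widehat v=0$ unless exactly one direction is returned. Then $|\widehat v|\le1$. Retaining half of the jump implies $z_v^\top\widehat v\ge0.45$, and hence $v^\top\widehat v\ge0.35$ by (13). For $\delta\le0.1$, this gives $\mathbb Ev^\top\widehat v\ge0.2$.

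Under the no-change law the data are independent of $v$, so $\mathbb E_0e^{yv^\top\widehat v}\le e^{y^2/(2N)}$. The divergence from that law is at most $\theta^2\mathbb EN'\le2\Delta\theta^2/\tau$. The entropy inequality with $y=0.2N$ gives
$$0.04N\le0.02N+2\Delta\theta^2/\tau .$$
Thus $\Delta\kappa^2\ge c\tau a^2N$. The two choices, together with (a), prove (b). □
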